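# THE POWER OF MONTE CARLO ALGORITHMS OF BOUNDED ORDER FOR MULTIVARIATE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider $L_2$-approximation in a reproducing kernel Hilbert space whose singular values decay like $n^{-p}$, using function values at $n$ independent random points. Wasilkowski and Woźniakowski showed that $k$ Monte Carlo corrections of the residual give the exponent of convergence $p_k=p\,[1-(2p/(2p+1))^k]$. Their algorithm has *order* $k$: it is a sum of terms, each involving at most $k$ random points. We ask how good an arbitrary algorithm of order $k$ can be.

We prove that, for identically distributed points, $p_k$ is the best exponent that can be guaranteed, whatever the distribution and even for non-linear algorithms. The smallest order that guarantees the error $O(n^{-p})$ is $\ln\ln n/\ln(1+1/(2p))+O(1)$.

We also allow the points to have $n^\beta$ different distributions. For $p>1/2$ the best exponent is then $(1-\beta)p_k+\beta p$. For $p<1/2$ it remains $p_k$, even if every point has its own distribution.

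For weighted Korobov spaces with many variables and uniformly distributed points, the bounds are sharp up to factors independent of $n$ and $k$. We obtain corresponding results for integration and for the exponents of strong tractability.

*Mathematics Subject Classification.* 41A63, 65C05, 65D15, 65Y20.

*Key words and phrases.* Randomized algorithms, multilevel Monte Carlo, lower bounds, ANOVA decomposition, tractability.

## 1. INTRODUCTION

The classical Monte Carlo method is a sum over sample points that do not interact. For the approximation of functions this is wasteful, since the large and smooth part of a function adds variance to the estimates of all its small coefficients. The usual remedy is to subtract a first approximation and to apply Monte Carlo to the residual. After $k$ such steps, the output is a sum of terms that involve at most $k$ random points each. We call any algorithm with this property an algorithm of *order* $k$.

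This class contains the multilevel residual methods with $k$ levels and all U-statistics of degree $k$. It also contains $k$ steps of the Richardson or Chebyshev iteration for weighted least squares, with any preconditioner fixed before the points are drawn. The points may be reused, and the terms may be non-linear in the function values.

We first recall what is known. Suppose that the singular values of the embedding of a reproducing kernel Hilbert space into $L_2$ are $O(n^{-p})$. Wasilkowski and Woźniakowski [19] proved that $k$ steps give the error $O(n^{-p_k})$, where

$$p_k=p\,(1-\theta^k),\qquad \theta=\frac{2p}{2p+1}.$$

With about $\ln\ln n$ steps they reached $n^{-p}$ up to a power of $\ln\ln n$. Novak and Woźniakowski [15, Chapter 22] removed this factor. Krieg [9] did so for all regularly decaying singular values, by an explicit algorithm with about $\log_2 n$ steps. Least squares methods with dependent points need no regularity at all [2, 3]. Deterministic points achieve $n^{-p}$ if $p>1/2$, see [4], but not in general if $p\le 1/2$, see [7]. A recent survey is [10].

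These results settle how many function values are needed, and in their light $p_k$ looks like a by-product of one construction. We show that it is the exact exponent for the whole class of algorithms of order $k$. We know of no earlier lower bound for this class with $k\ge2$, apart from the bound $n^{-p}$ that holds for all algorithms.

More precisely, let the $n$ points be independent and have at most $\lceil n^\beta\rceil$ different distributions, all chosen by the algorithm. Thus $\beta=0$ means importance sampling, while $\beta=1$ permits any stratification and any deterministic points. By Theorems 1 and 2, the largest exponent that algorithms of order $k$ achieve in all such spaces is

$$
\begin{cases}
p_k & \text{if } \beta=0 \text{ or } p<1/2,\\
(1-\beta)\,p_k+\beta\,p & \text{if } p>1/2.
\end{cases}\tag{1}
$$

For each $p$, one space is extremal for all $k$ and $\beta$. Our constants do not depend on $k$, so we also find the order needed for the error $O(n^{-p})$ up to an additive constant.

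The upper bound comes from a new choice of parameters in the algorithms of [9, 19]. The main contribution is the lower bound. It shows that the coefficients of every algorithm of order $k$ obey the error recursion of [19] in reverse.

Related restrictions are studied in high-dimensional statistics. What we call order is called coordinate degree in [11]. Lower bounds for polynomial estimators are proved in [16, 17]. Message passing iterations are known to be optimal among first order methods [1] and, for rank-one matrix estimation, among polynomials of low degree [5, 13]. In those works the law of the observations is prescribed. Here the algorithm chooses the sampling distributions, and (1) shows that this freedom matters.

The extremal space of Theorem 2 is built for the purpose. For uniformly distributed points, the same barrier already occurs in weighted Korobov spaces. We prove this in Section 4 and apply it to integration and tractability in Sections 5 and 6. It follows that the exponents $1/2-2^{-k-1}$, $1/2+p_k$ and $1-2^{-k-1}$ in [19, Theorem 3 and Proposition 3] are also optimal for their orders.

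Some questions remain open. Formula (1) omits the case $p=1/2$, $\beta>0$. When there are few distributions or $p<1/2$, our general bounds differ by the factor $(\ln n)^{p\theta^k}$. Finally, we do not determine the best exponent of order $k$ for Korobov spaces with a fixed number of variables.

## 2. MULTIVARIATE APPROXIMATION

Let $\rho$ be a probability density on $D\subseteq\mathbb R^d$ and let $G=L_2(D,\rho)$. Let $H$ be a separable reproducing kernel Hilbert space of real Borel functions on $D$, compactly embedded in $G$. We denote by $\lambda_1\ge\lambda_2\ge\cdots$ the squared singular values of the embedding, and by $\bar\eta_1,\bar\eta_2,\dots$ the singular functions, orthonormal in $G$. For $p>0$, we write $H\in\mathcal H_p$ if

$$\sqrt{\lambda_j}\le j^{-p}\qquad\forall\, j\ge1 .$$

A constant factor in this condition only rescales all errors. The symbols $c_p$ and $C_p$ denote positive numbers that depend only on $p$ and may change from line to line. The Euclidean norm is $|\cdot|$.

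**2.1. Worst case setting.** We use the following theorem of Dolbeault, Krieg and Ullrich [4, Theorem 1], which is valid for any measure in place of $\rho$. There is an absolute constant $c_0\in\mathbb N$ such that, if the kernel has finite trace, then for each $q\in\mathbb N$ some linear algorithm $A$ with at most $c_0q$ deterministic points satisfies

$$\sup_{\|f\|_H\le1}\|f-Af\|_G^2\le\frac1q\sum_{j>q}\lambda_j.\tag{2}$$

**2.2. Randomized setting.** The sample points $t_1,\dots,t_n$ are independent, with arbitrary distributions $\omega_1,\dots,\omega_n$. They are the only source of randomness. Let $\mathfrak d$ be the set of those $i$ for which $t_i$ is deterministic. For $\mathfrak u\subseteq\{1,\dots,n\}$, write $t_{\mathfrak u}=(t_i)_{i\in\mathfrak u}$. An algorithm has *order* (at most) $k$ if

$$A(f)=\sum_{|\mathfrak u|\le k}\varphi_{\mathfrak u}\big(t_{\mathfrak u},\,(f(t_i))_{i\in\mathfrak u\cup\mathfrak d}\big)$$

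for Borel maps $\varphi_{\mathfrak u}$ into $G$ with $\sup_{\|f\|_H\le1}\mathbb E\|\varphi_{\mathfrak u}\|_G^2<\infty$. Thus deterministic points do not count toward the order. The error is

$$e(A)=\sup_{\|f\|_H\le1}\big(\mathbb E\,\|f-A(f)\|_G^2\big)^{1/2}.$$

For $1\le L\le n$, let $e(n,k,L;H)$ be the infimum of $e(A)$ over algorithms of order $k$ with at most $L$ different distributions among $\omega_1,\dots,\omega_n$. By a result of Novak [14], see also [9, (2)], every algorithm with $n$ function values satisfies

$$e(A)\ge\sqrt{\lambda_{2n}/2}.\tag{3}$$

The next lemma reduces lower bounds to linear algorithms. Its proof is that of the van Trees inequality [6]. What matters for us is that it preserves the order.

**Lemma 1.** *Let $A$ have order $k$. Let $\phi_1,\dots,\phi_M\in H$ vanish at its deterministic points, and let $V$ be their span. Suppose that $f_\xi=\sum_\nu\xi_\nu\phi_\nu$ satisfies $\|f_\xi\|_H\le1$ for all $\xi\in[-1,1]^M$. Then there are linear maps $B_{\mathfrak u}(t_{\mathfrak u}):V\to G$, square integrable in $t_{\mathfrak u}$, such that*

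$$B_{\mathfrak u}(t_{\mathfrak u})f=0\quad\text{whenever } f(t_i)=0 \text{ for all } i\in\mathfrak u,\tag{4}$$

*and $B=\sum_{|\mathfrak u|\le k}B_{\mathfrak u}$ satisfies*

$$\sum_{\nu=1}^M\mathbb E\|\phi_\nu-B\phi_\nu\|_G^2\le\pi^2e(A)^2 .$$

*Proof.* Let $h(\xi)=\prod_\nu\cos^2(\pi\xi_\nu/2)$ on $[-1,1]^M$ and $h=0$ elsewhere. This is a continuously differentiable probability density. For almost every $t_{\mathfrak u}$ and all $\zeta\in\mathbb R^M$, put

$$B_{\mathfrak u}(t_{\mathfrak u})f_\zeta=-\int\varphi_{\mathfrak u}\big(t_{\mathfrak u},(f_\xi(t_i))_{i\in\mathfrak u\cup\mathfrak d}\big)\,\partial_\zeta h(\xi)\,d\xi .$$

If $f_\zeta(t_i)=0$ for all $i\in\mathfrak u$, then the first factor is constant on lines parallel to $\zeta$, and the integral vanishes. Hence $B_{\mathfrak u}$ is well defined on $V$ and satisfies (4). It is square integrable because $\varphi_{\mathfrak u}$ is. Integration by parts gives

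$$\phi_\nu-B\phi_\nu=-\int\big(f_\xi-A(f_\xi)\big)\,\partial_\nu h(\xi)\,d\xi .$$

The functions $\partial_\nu h/(\pi h)$ are orthonormal with respect to the density $h$. Bessel's inequality completes the proof. □

## 3. MAIN RESULT

Our bounds are expressed through

$$\Phi_k(n,R)=n^{-p}\,(n/R)^{p\theta^k}.$$

Note that $\Phi_k(n,1)=n^{-p_k}$ and $\Phi_k(n,n)=n^{-p}$.

**3.1. Upper bound.** Let $u_m=m^{-1}\sum_{\nu\le m}\bar\eta_\nu^2$, with $u_0=1$. Let $u\rho$ be a probability density with $u\ge b\,u_m$ for some $b>0$. Given an algorithm $A$, draw $n'$ new points $\tau_i$ from $u\rho$ and put

$$A'f=\sum_{\nu=1}^m\Big[\langle Af,\bar\eta_\nu\rangle_G+\frac1{n'}\sum_{i=1}^{n'}\frac{(f-Af)(\tau_i)\,\bar\eta_\nu(\tau_i)}{u(\tau_i)}\Big]\bar\eta_\nu.\tag{5}$$

This is the step used in [9, 19]. It raises the order by at most one. Given $Af$, the brackets are unbiased for $\langle f,\bar\eta_\nu\rangle_G$, and their variances sum to at most $m\|f-Af\|_G^2/(bn')$. Therefore

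$$e(A')^2\le\lambda_{m+1}+\frac{m}{b\,n'}\,e(A)^2.\tag{6}$$

**Theorem 1.** *Let $H\in\mathcal H_p$. For all $n,k\ge1$,*

$$e(n,k,1;H)\le C_p\,n^{-p_k}.$$

*If $p>1/2$, then also $e(n,k,L;H)\le C_p\Phi_k(n,L)$ for $1\le L\le n$.*

*Proof.* For the first claim let $R=1$ and $A_0=0$. For the second let $R=L$, and let $A_0$ be given by (2) with $q=\lfloor L/(2c_0)\rfloor$, or $A_0=0$ if $q=0$. In both cases $e(A_0)\le C_pR^{-p}$. Choose $\kappa=\kappa(p)\le16^{-p}/32$ so small that $e(A_0)\le(\kappa R)^{-p}$. Define

$$M_j=\kappa\,4^{j-k}n\,(R/n)^{\theta^j},\qquad m_j=\lfloor M_j\rfloor,\qquad b_j=2^{j-k-1},\qquad n_j=\lfloor b_jn/2\rfloor .$$

If $m_j$ exceeds the rank of the embedding, replace it by that rank. In all steps we use the same function

$$u=\sum_{j=1}^kb_ju_{m_j}+2^{-k}.$$

Obtain $A_j$ from $A_{j-1}$ by (5) with $m=m_j$ and $n'=n_j$. If $m_j=0$, this means $A_j=0$. Then $A_k$ has order $k$ and uses at most $n$ points and at most $R$ distributions.

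We claim that $e(A_j)^2\le2M_j^{-2p}$. This is clear if $j=0$ or $M_j<1$. Otherwise $b_jn/2\ge M_j/(4\kappa)\ge1$, so that $n_j\ge b_jn/4$. Since $2p(1-\theta)=\theta$,

$$\frac{m_j}{b_jn_j}\le16\kappa\,(R/n)^{\theta^j},\qquad \Big(\frac{M_j}{M_{j-1}}\Big)^{2p}=16^p\,(R/n)^{-\theta^j}.$$

By (6) and induction, $e(A_j)^2\le(1+32\cdot16^p\kappa)M_j^{-2p}\le2M_j^{-2p}$. Finally, $M_k^{-p}=\kappa^{-p}\Phi_k(n,R)$. □

*Remark 1.* If $u_m\le2$ for all $m$, we may take $u=1$, since $b_j\le1/2$. The random points then have the density $\rho$.

Particular spaces can do better than $p_k$, so a matching lower bound must use more than the singular values.

**Example 1.** As in [19, Example 2], let $\rho=1$ on $(0,1]$, and let the indicators of $D_\nu=(1/(\nu+1),1/\nu]$ be an orthonormal basis of $H$. Then $\lambda_\nu=1/(\nu(\nu+1))$, $p=1$ and $p_3=19/27$.

Draw three batches of $n$ points, choosing $D_\nu$, $\nu\le n$, with probability $\pi_\nu$ proportional to $\nu^{-2/3}$. Let $N_{\nu,r}$ count the points of batch $r$ in $D_\nu$. Estimate the value $f_\nu$ of $f$ on $D_\nu$ by

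$$f_\nu\Big[1-\prod_{r=1}^3\Big(1-\frac{N_{\nu,r}}{n\pi_\nu}\Big)\Big]$$

for $\nu\le n$, and by zero otherwise. Expanding the product shows that this is an algorithm of order 3. Its squared error is at most $\max\{\lambda_{n+1},\max_{\nu\le n}\lambda_\nu(n\pi_\nu)^{-3}\}\le27n^{-2}$.

**3.2. Lower bound.** Put

$$L^*=L\quad\text{if } p\ge1/2,\qquad L^*=1\quad\text{if } p<1/2 .$$

**Theorem 2.** *For every $p>0$ there is $n_0(p)$ with the following properties.*

(i) *For each $n\ge n_0$ there is $H\in\mathcal H_p$ such that, for all $k\ge1$ and $1\le L\le n$,*

$$e(n,k,L;H)\ge c_p\,\Phi_k(n,\,L^*+\ln n).$$

(ii) *There is one space $H^*\in\mathcal H_p$ on $[0,1)$, with $\rho=1$, such that for all $n\ge n_0$, $k\ge1$ and $1\le L\le n$,*

$$e(n,k,L;H^*)\ge c_p\,\Phi_k\big(n,\,(L^*+\ln n)(\ln\ln n)^2\big).$$

**Corollary 1.** *Let $\beta\in[0,1]$ and $L_n=\lceil n^\beta\rceil$.*

(a) *For fixed $k$, and $p,\beta$ as in (1), we have $e(n,k,L_n;H^*)=n^{-r+o(1)}$, where $r$ is the exponent (1). Every space in $\mathcal H_p$ admits the error $O(n^{-r})$.*

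(b) *If $\beta<1$ or $p<1/2$, then $e(n,k_n,L_n;H^*)=O(n^{-p})$ if and only if*

$$k_n\ge\frac{\ln\ln n}{\ln(1+1/(2p))}-O(1).$$

*This condition is sufficient in every space from $\mathcal H_p$, already with $L=1$.*

(c) *If $p>1/2$, $n\ge n_0$ and $\ln n\le L\le n$, then*

$$c_p\Phi_k(n,L)\le\sup_{H\in\mathcal H_p}e(n,k,L;H)\le C_p\Phi_k(n,L).$$

*Proof.* Compare Theorems 1 and 2. In (b), both have $\ln(n/R)$ of exact order $\ln n$. Hence $n^p\Phi_{k_n}(n,R)$ is bounded if and only if $\theta^{k_n}\ln n$ is bounded. □

The rest of this section proves Theorem 2. We use the numbers $y_j=(R/n)^{\theta^{k-j}}$, $0\le j\le k$, which satisfy

$$y_{j+1}=y_j^{1+1/(2p)},\qquad y_j^{2p}\prod_{l=0}^{j-1}y_l^{-1}=y_0^{2p},\qquad (ny_0)^{-p}=\Phi_k(n,R).\tag{7}$$

We first work on $X=\{1,\dots,N\}$ with the uniform measure. Algorithms may also sample an extra point $0$, at which all functions vanish.

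The following lemma is the reverse recursion. At level $j$ we test the algorithm on the coordinates of a map $w_j$. Either the error on these functions is large, or the terms with $j$ points are small, or they are compensated by large terms with $j+1$ points. At level $k$ no compensation is possible.

**Lemma 2.** *Let $A$ have order $k$, and let $S_0\subseteq\dots\subseteq S_k\subseteq X$. For $0\le j\le k$, let $w_j$ be an $\mathbb R^{m_j}$-valued function vanishing outside $S_j$, with coordinates in $H$, such that:*

(A) *any $j+1$ or fewer vectors $w_j(x)$, with distinct $x\in S_j$, have a Gram matrix with all eigenvalues at least $1/3$;*

(B) *$\mathbb E\langle\xi,w_j(t_i)\rangle^2\le|\xi|^2/6$ for all $\xi$ and $i$;*

(C) *$\sum_{i=1}^n\mathbb E\langle\xi,w_j(t_i)\rangle^2\le\kappa_j|\xi|^2$ for all $\xi$;*

(D) *$\|\langle\xi,w_j(\cdot)\rangle\|_H\le h_j$ for all $\xi\in[-1,1]^{m_j}$, where $h_j>0$.*

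*Then*

$$\sqrt{\frac{|S_0|}{3N}}\le\pi\,e(A)\sum_{j=0}^k2^{j+1}h_j\prod_{l=0}^{j-1}\sqrt{6\kappa_l}.$$

*Proof.* By (A) and (B), no deterministic point lies in any $S_j$. Apply Lemma 1 to the coordinates of all the functions $w_j/(2^{j+1}h_j)$ together. Let $B$ act coordinatewise, and write $\|\cdot\|$ for the mean square norm of a random element of $G\otimes\mathbb R^{m_j}$. Then

$$\varepsilon_j:=\|w_j-Bw_j\|\le\pi\,2^{j+1}h_j\,e(A).\tag{8}$$

By (4), there are $G$-valued coefficients such that, almost surely,

$$Bf=\sum_{1\le|\mathfrak u|\le k}\ \sum_{i\in\mathfrak u}g_{\mathfrak u,i}(t_{\mathfrak u})\,f(t_i)\qquad\forall f\in V .$$

We first normalize this representation. All representations of $B$ form a finite-dimensional affine space. On it, minimize $\sum_{|\mathfrak u|=j}\sum_{i\in\mathfrak u}\mathbb E\|g_{\mathfrak u,i}\|_G^2$ for $j=k$, then among the minimizers for $j=k-1$, and so on. Each set of minimizers is again a non-empty affine space. Let $\mathbb E_i$ denote integration over $t_i$. The resulting coefficients satisfy, almost surely, for distinct $i,i'\in\mathfrak u$,

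$$\mathbb E_{i'}\,g_{\mathfrak u,i}=0,\qquad g_{\mathfrak u,i}=g_{\mathfrak u,i'}\ \text{ on } \{t_i=t_{i'}\}.\tag{9}$$

Indeed, we may move $\mathbb E_{i'}g_{\mathfrak u,i}$ from $g_{\mathfrak u,i}$ to $g_{\mathfrak u\setminus\{i'\},i}$. For fixed $t_{\mathfrak u}$, we may also average the coefficients of coinciding points. Neither operation changes $B$ or the higher levels. If (9) failed, one of them would lower the sum at level $|\mathfrak u|$.

Define $\alpha_{k+1}=0$ and

$$\alpha_j^2=\sum_{|\mathfrak u|=j}\sum_{i\in\mathfrak u}\mathbb E\big[\|g_{\mathfrak u,i}\|_G^2\,\mathbf 1_{S_j}(t_i)\big],\qquad 1\le j\le k.$$

Let $\mathcal L_{\mathfrak u}$ consist of the functions of $t_{\mathfrak u}$ that are annihilated by every $\mathbb E_i$, $i\in\mathfrak u$. These are the mutually orthogonal spaces of the Hoeffding (ANOVA) decomposition [8].

Fix $j$ and put $Y_{\mathfrak u,i}=g_{\mathfrak u,i}\otimes w_j(t_i)$. By (9), we have $Y_{\mathfrak u,i}-\mathbb E_iY_{\mathfrak u,i}\in\mathcal L_{\mathfrak u}$ and $\mathbb E_iY_{\mathfrak u,i}\in\mathcal L_{\mathfrak u\setminus\{i\}}$. So the component of $Bw_j$ in $\mathcal L_{\mathfrak u}$ is $U_{\mathfrak u}+U'_{\mathfrak u}$, where

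$$U_{\mathfrak u}=\sum_{i\in\mathfrak u}(Y_{\mathfrak u,i}-\mathbb E_iY_{\mathfrak u,i}),\qquad U'_{\mathfrak u}=\sum_{i\notin\mathfrak u}\mathbb E_iY_{\mathfrak u\cup\{i\},i},$$

and $U'_{\mathfrak u}=0$ if $|\mathfrak u|=k$.

Let $|\mathfrak u|=j$. Group the coinciding points and use (A) and the second part of (9). This gives

$$\Big\|\sum_{i\in\mathfrak u}Y_{\mathfrak u,i}\Big\|^2\ge\frac13\sum_{i\in\mathfrak u}\mathbb E\big[\|g_{\mathfrak u,i}\|_G^2\mathbf 1_{S_j}(t_i)\big].$$

By orthogonality, the left side equals $\|U_{\mathfrak u}\|^2+\sum_{i\in\mathfrak u}\|\mathbb E_iY_{\mathfrak u,i}\|^2$.

For scalar functions $c_i$, conditions (B), (C) and the Cauchy–Schwarz inequality give

$$\big|\mathbb E[c_i(t_i)w_j(t_i)]\big|^2\le\tfrac16\,\mathbb E[(c_i^2\mathbf 1_{S_j})(t_i)],$$

$$\Big|\sum_i\mathbb E[c_i(t_i)w_j(t_i)]\Big|^2\le\kappa_j\sum_i\mathbb E[(c_i^2\mathbf 1_{S_j})(t_i)].$$

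Apply these to the coordinates of the coefficients in an orthonormal basis of $G$, with the other points fixed. Since $S_j\subseteq S_{j+1}$ for $j<k$, we obtain

$$\sum_{|\mathfrak u|=j}\|U_{\mathfrak u}\|^2\ge\frac{\alpha_j^2}6\quad(j\ge1),\qquad \sum_{|\mathfrak u|=j}\|U'_{\mathfrak u}\|^2\le\kappa_j\,\alpha_{j+1}^2\quad(j\ge0).$$

The target $w_j$ is not random, so it lies in $\mathcal L_\emptyset$. The triangle inequality therefore yields

$$\|w_0\|\le\varepsilon_0+\sqrt{\kappa_0}\,\alpha_1,\qquad \alpha_j\le\sqrt6\,\big(\varepsilon_j+\sqrt{\kappa_j}\,\alpha_{j+1}\big)\quad(1\le j\le k).$$

Iterate these inequalities, use (8), and note that $\|w_0\|^2\ge|S_0|/(3N)$ by (A). □

We need a space that contains such test functions for *every* choice of $\omega_1,\dots,\omega_n$. It is built from vectors whose small subsets all span nearly maximal volume. Estimates of this kind are familiar from dimension reduction [12].

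**Lemma 3.** *There is an absolute constant $C_1\ge1$ such that, for $16\le m\le N$, there are unit vectors $v_m(x)\in\mathbb R^m$, $x\in X$, with*

$$\frac1N\sum_{x\in X}\langle\xi,v_m(x)\rangle^2\le\frac{C_1}m|\xi|^2\qquad\forall\,\xi,\tag{10}$$

$$\Delta(Z)\ge\exp\big(-4|Z|(|Z|+\ln N+2)/m\big)\qquad\text{if } |Z|\le m/8.\tag{11}$$

*Here $\Delta(Z)$ is the Gram determinant of $(v_m(x))_{x\in Z}$, and $\Delta(\emptyset)=1$.*

*Proof.* Choose the vectors independently and uniformly on the sphere. By the norm bound for matrices with independent isotropic subgaussian rows [18, Theorem 5.39], (10) holds with probability at least $1/2$.

For $|Z|=r$, the determinant is a product of independent variables $X_1,\dots,X_{r-1}$, where $X_i$ has the beta distribution with parameters $(m-i)/2$ and $i/2$. Since $\ln(x-1)<\Gamma'(x)/\Gamma(x)<\ln x$ for $x>1$, we have for $i\le m/8$

$$\mathbb E X_i^{-m/4}=\frac{\Gamma(m/2)\,\Gamma(m/4-i/2)}{\Gamma(m/2-i/2)\,\Gamma(m/4)}\le\Big(\frac{m/2}{3m/16-1}\Big)^{i/2}\le2^i .$$

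Thus $\mathbb E\Delta(Z)^{-m/4}\le\exp(r^2)$. By Markov's inequality, (11) fails for a given $Z$ with probability at most $N^{-r}\exp(-2r)$. The sum over all non-empty $Z$ is less than $1/6$. □

Our test functions will have to vanish on a set that depends on the algorithm. After at most doubling this set, the remaining vectors are still well separated. Let $P_Z$ be the orthogonal projection of $\mathbb R^m$ onto $\{v_m(x):x\in Z\}^\perp$.

**Lemma 4.** *Let $r,s\in\mathbb N$, $s\ge\max(r,\ln N+2)$ and $2^{12}rs\le m\le N$. Then $\langle v_m(x),v_m(y)\rangle^2\le1/128$ for $x\ne y$. Moreover, every $Z'\subseteq X$ with $|Z'|\le s$ lies in a set $Z$ with $|Z|\le2|Z'|$ such that any $r$ or fewer vectors $P_Zv_m(x)$, with distinct $x\notin Z$, have a Gram matrix with all eigenvalues at least $1/3$.*

*Proof.* Let $\delta=16s/m\le1/(256r)$. By (11), $\exp(-\delta|Z|)\le\Delta(Z)\le1$ whenever $|Z|\le3s$. The case $|Z|=2$ proves the first claim.

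Among the sets $Z\supseteq Z'$ with $|Z|\le3s$, choose one that minimizes $\Delta(Z)\exp(2\delta|Z|)$. Comparison with $Z'$ gives $\exp(\delta|Z|)\le\exp(2\delta|Z'|)$, so $|Z|\le2|Z'|$.

Let $Y$ be disjoint from $Z$ with $|Y|\le r$. Then $|Z\cup Y|\le3s$. By minimality, the Gram matrix of $(P_Zv_m(x))_{x\in Y}$ has determinant

$$\Delta(Z\cup Y)/\Delta(Z)\ge\exp(-2\delta r)\ge\exp(-1/128).$$

Its trace is at most $|Y|$. Hence the product of any $|Y|-1$ of its eigenvalues is at most $\exp(1)$, and the remaining one is at least $\exp(-129/128)>1/3$. □

We now define the spaces. Let $a=3$ if $p\ge1/2$ and $a=3/(1-2p)$ if $p<1/2$. Let $\sigma=(1-\theta)/(2a)$. For $b\ge1$, put $\hat m=m$ if $m\ge N^\sigma$ and $\hat m=bm$ otherwise. Let $H_{N,b}$ have the kernel

$$K_{N,b}(x,y)=\sum_m\hat m^{-2p}\,m\,\langle v_m(x),v_m(y)\rangle+N^{1-2p}\delta_{x,y},\tag{12}$$

where $m$ runs over the powers of two in $[16,N]$. The numbers $\lambda_j$ are the eigenvalues of the matrix $K_{N,b}/N$. Since the kernel dominates each summand,

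$$\|\langle\xi,v_m(\cdot)\rangle\|_H\le\hat m^p\,\frac{|\xi|}{\sqrt m},\qquad \|f\|_H^2\le N^{2p-1}\sum_{x\in X}f(x)^2.\tag{13}$$

The parameter $b$ is needed only for part (ii) of Theorem 2.

**Proposition 1.** *Let $n\ge n_0(p)$, $n^a\le N\le n^{2a}$ and $R=b(L^*+\ln n)$. Then $e(n,k,L;H_{N,b})\ge c_p\Phi_k(n,R)$ for all $k\ge1$.*

*Proof.* Suppose first that $y_0>8^{-2p}$, so that $\Phi_k(n,R)\le C_pn^{-p}$. Take a power of two $m\in[4C_1n,8C_1n)$, for which $\hat m=m$. The matrix with entries $(m/N)\langle v_m(x),v_m(y)\rangle$ has trace $m$, rank at most $m$ and norm at most $C_1$. So at least $m/(2C_1)\ge2n$ of its eigenvalues are at least $1/2$. Thus $\lambda_{2n}\ge c_pn^{-2p}$, and (3) proves the claim.

Now let $y_0\le8^{-2p}$. Then $y_{j+1}\le y_j/8$ by (7). Fix an algorithm $A$ of order $k$ with at most $L$ distributions.

*Choice of dimensions.* Let $T=\max(a,192\cdot16^p)$ and

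$$q_j=\lceil Tny_j\rceil\quad(j<k),\qquad q_k=\lceil T(L^*+\ln n)\rceil=\lceil Tny_k/b\rceil .$$

Then $q_{j+1}\le q_j/4$. Put $s_j=2c_0(j+1)q_j$, and let $m_j$ be the least power of two with $m_j\ge2^{12}(j+1)s_j$. We have $s_j\ge\max(j+1,\ln N+2)$ and, for $n\ge n_0$,

$$m_j\le2^{14}c_04^jq_j\le2^{14}c_0q_0\le C_pn\le N .$$

For $j<k$ we have $m_j\ge ny_{k-1}\ge n^{1-\theta}\ge N^\sigma$, so $\hat m_j=m_j$. Also $\hat m_k\le bm_k$. Hence

$$\hat m_j\le C_p\,4^j\,ny_j,\qquad 0\le j\le k.\tag{14}$$

*Choice of test functions.* Let

$$\mu=\frac1{2n}\sum_{i=1}^n\omega_i+\frac1{2L}\sum_{\omega\in\{\omega_1,\dots,\omega_n\}}\omega .$$

The kernel $\langle v_{m_j}(x),v_{m_j}(y)\rangle$ has trace at most one with respect to $\mu$. Apply (2) to this kernel and measure, and to functions that vanish at the sample points in (2). We get a set $Y_j\subseteq X$ with $|Y_j|\le c_0q_j$ such that

$$\int_X\langle\xi,v_{m_j}\rangle^2\,d\mu\le|\xi|^2/q_j\qquad\text{whenever } \xi\perp v_{m_j}(Y_j).\tag{15}$$

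Let $Z_{k+1}=\emptyset$. For $j=k,\dots,0$, obtain $Z_j$ from Lemma 4 with $r=j+1$, $s=s_j$, $m=m_j$ and $Z'=Z_{j+1}\cup Y_j$. Inductively, $|Z'|\le2c_0q_j\le s_j$ and $|Z_j|\le4c_0q_j$.

If $p\ge1/2$, let $Z^*=\emptyset$. If $p<1/2$, let

$$Z^*=\{x\in X:\ \omega_i(\{x\})>1/72\text{ for some } i\}.$$

In both cases $|Z^*|\le72n$. Define

$$S_j=X\setminus(Z_j\cup Z^*),\qquad w_j=\mathbf 1_{X\setminus Z^*}\,P_{Z_j}v_{m_j}.$$

The sets $S_j$ increase with $j$, the function $w_j$ vanishes outside $S_j$, and $|S_0|\ge N/2$ for $n\ge n_0$.

*Verification of* (A)–(D). Lemma 4 gives (A). Since $Y_j\subseteq Z_j$, inequality (15) gives (C) with $\kappa_j=2n/q_j$.

If $p\ge1/2$, then (15) also gives (B), because $2L/q_j\le2/T\le1/6$. If $p<1/2$, consider the matrix $\mathbb E[\mathbf 1_{X\setminus Z^*}(t_i)\,v_{m_j}(t_i)v_{m_j}(t_i)^T]$. Its squared Frobenius norm is

$$\sum_{x,y\in X\setminus Z^*}\omega_i(\{x\})\,\omega_i(\{y\})\,\langle v_{m_j}(x),v_{m_j}(y)\rangle^2\le\frac1{72}+\frac1{128}<\frac1{36},$$

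and (B) follows again.

For $\xi\in[-1,1]^{m_j}$, the function $\langle P_{Z_j}\xi,v_{m_j}\rangle$ has $H$-norm at most $\hat m_j^p$ by (13). If $p<1/2$, we must subtract its restriction to $Z^*$. By (13), that restriction has squared $H$-norm at most

$$72\,n\,m_j\,N^{2p-1}\le72\,m_j/n^2\le1$$

for $n\ge n_0$. So (D) holds with $h_j=2\hat m_j^p$.

*Conclusion.* For $l<k$ we have $6\kappa_l\le12/(Ty_l)$. Lemma 2, (14) and (7) yield

$$1\le C_p\,e(A)\,(ny_0)^p\sum_{j=0}^k\big(2\cdot4^p\sqrt{12/T}\big)^j .$$

The ratio of this series is at most $1/2$, and $(ny_0)^{-p}=\Phi_k(n,R)$. □

*Proof of Theorem 2.* We realize $H_{N,b}$ on an interval $I\subseteq[0,1)$ as a space of step functions on $N$ equal cells, zero outside $I$, with the kernel multiplied by $1/|I|$.

Proposition 1 remains valid for this realization. To see this, let $x(t)$ be the number of the cell containing $t$, with $x(t)=0$ outside $I$. Project each term $\varphi_{\mathfrak u}$ onto the step functions, and take its conditional expectation given $(x(t_i))_{i\in\mathfrak u}$. After rescaling, this is an algorithm on $X\cup\{0\}$. Its error, order and number of distributions are no larger than before.

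For (i), take $I=[0,1)$, $N=\lceil n^a\rceil$ and $b=1$. For (ii), split $[0,1)$ into intervals $I_l$ of length $2^{-l}$, $l\ge1$. Take the orthogonal sum of the spaces $H_{N_l,\,l^2}$ on $I_l$, where $N_l=2^{2^{l+1}}$. For every $n\ge n_0$ there is $l\le C_p\ln\ln n$ with $n^a\le N_l\le n^{2a}$. Proposition 1, applied to that summand, gives the lower bound.

It remains to estimate the singular values. By (10), the summand with index $m$ in (12) defines an operator of rank at most $m$ and norm at most $C_1\hat m^{-2p}$. The last summand has rank $N$ and norm $N^{-2p}$. Given $z\ge1$, remove the summands with $\hat m\le z$, and remove the last one if $N\le z$. The rest has norm at most $C_pz^{-2p}$.

In (i), the removed rank is at most $3z$. In (ii), each $m$ lies in $[N_l^\sigma,N_l]$ for at most $1+\log_2(1/\sigma)$ values of $l$. So the total removed rank is at most

$$\sum_{l\ge1}\frac{2z}{l^2}+2z\big(1+\log_2(1/\sigma)\big)+2z\le C_pz .$$

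In both cases $\lambda_j\le C_pj^{-2p}$. Dividing the kernel by $C_p$ gives a space in $\mathcal H_p$. □

## 4. APPLICATION TO WEIGHTED KOROBOV SPACES

Let $D=[0,1]^d$, $\rho=1$ and $\alpha>1$. The weighted Korobov space $H_d$ has the kernel

$$K_d(x,y)=\sum_{\mathfrak v\subseteq\{1,\dots,d\}}\gamma_{\mathfrak v}\prod_{\nu\in\mathfrak v}\ \sum_{h=1}^\infty\frac{2\cos(2\pi h(x_\nu-y_\nu))}{h^\alpha},$$

with non-negative weights and $\gamma_\emptyset=1$. We write $\gamma_\nu=\gamma_{\{\nu\}}$. The functions $\chi_\nu(x)=\sqrt2\cos(2\pi x_\nu)$ are orthonormal in $G$. Those with $\gamma_\nu>0$ are orthogonal in $H_d$, with $\|\chi_\nu\|_{H_d}^2=1/\gamma_\nu$.

From now on the sample points are independent and *uniformly distributed*. For such points we obtain a lower bound without logarithms.

**Lemma 5.** *Let $v=(\chi_1(t),\dots,\chi_m(t))$ with $t$ uniform and $m\ge24$. If $U\subseteq\mathbb R^m$ is a subspace with $\dim U\le m/8$, then $\mathbb E\operatorname{dist}(v,U)^{-2}\le C_2/m$ for an absolute constant $C_2$.*

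*Proof.* Let $0<\delta\le1$. The ball of radius $\sqrt{2m}$ in $U$ has a $\delta\sqrt m$-net with at most $(4/\delta)^{m/8}$ elements. If $\operatorname{dist}(v,U)\le\delta\sqrt m$, then $|v-z|\le2\delta\sqrt m$ for some $z$ in the net. In that case at least $m/2$ coordinates satisfy $|v_\nu-z_\nu|\le3\delta$. For fixed $z$ these events are independent, and each has probability at most $(C\delta)^{1/2}$. Therefore

$$\mathbb P\big(\operatorname{dist}(v,U)\le\delta\sqrt m\big)\le(4/\delta)^{m/8}\,2^m\,(C\delta)^{m/4}=(C'\delta)^{m/8}$$

with absolute constants $C$ and $C'$. For $\delta\le1/C'$ this is at most $(C'\delta)^3$. Integrating the tail proves the lemma. □

**Proposition 2.** *Let $J_0,\dots,J_k$ be disjoint sets of variables with $m_j=|J_j|\ge24(j+1)$, and let $\gamma_\nu\ge g_j>0$ for $\nu\in J_j$. Put*

$$\Sigma=\sum_{j=0}^k\frac{4^{j+1}}{g_j}\prod_{l=0}^{j-1}\frac{C_2n}{m_l}.$$

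*Then every algorithm $A$ of order $k$ with $n$ uniform points satisfies $e(A)^2\ge1/(\pi^2\Sigma)$.*

*Proof.* We construct a random function that appears to vanish at the sample points as long as only $k$ of them are examined together. It plays the role of a dual certificate, as in [17].

Let $v_j(x)=(\chi_\nu(x))_{\nu\in J_j}$. Consider a sequence $\mathbf i=(i_1,\dots,i_j)$ of distinct indices, $1\le j\le k$. Let $z_{\mathbf i}$ be the component of $v_j(t_{i_j})$ orthogonal to $v_j(t_{i_1}),\dots,v_j(t_{i_{j-1}})$. It is almost surely non-zero by Lemma 5. The function

$$\psi_{\mathbf i}(x)=\langle z_{\mathbf i},v_j(x)\rangle/|z_{\mathbf i}|^2$$

equals one at $t_{i_j}$ and zero at the preceding points, and $\|\psi_{\mathbf i}\|_G=1/|z_{\mathbf i}|$. Fix $\mu\in J_0$ and define

$$F_\emptyset=\chi_\mu,\qquad F_{(\mathbf i,i)}=-F_{\mathbf i}(t_i)\,\psi_{(\mathbf i,i)},\qquad F=\sum_{0\le|\mathbf i|\le k}F_{\mathbf i}.$$

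Let $(\mathbf i,i)$ have length $j$, and fix the points indexed by $\mathbf i$. Then $F_{\mathbf i}(t_i)$ and $z_{(\mathbf i,i)}$ depend on disjoint sets of coordinates of $t_i$. So Lemma 5 gives

$$\mathbb E\|F_{(\mathbf i,i)}\|_G^2\le\frac{C_2}{m_j}\,\mathbb E\|F_{\mathbf i}\|_G^2.\tag{16}$$

For $\mathbf i$ of length $j\ge1$ we have

$$F_{\mathbf i}=(-1)^jF_\emptyset(t_{i_1})\,\psi_{(i_1)}(t_{i_2})\cdots\psi_{(i_1,\dots,i_{j-1})}(t_{i_j})\,\psi_{\mathbf i}.$$

Let $1\le l\le j$, and shift the coordinates in $J_l$ of one point $t_i$ by $1/2$ modulo one. This preserves the distribution and changes the sign of $v_l(t_i)$. It changes the sign of $F_{\mathbf i}$ if $i=i_l$, or if $l<j$ and $i=i_{l+1}$. Otherwise it leaves $F_{\mathbf i}$ unchanged.

This has two consequences. First, $\mathbb E_iF_{\mathbf i}=0$ for every entry $i$ of $\mathbf i$. Second, different sequences of equal length give terms that are orthogonal in mean square, as we see by shifting at the last position where they differ. With (16), we obtain

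$$\mathbb E\Big\|\sum_{|\mathbf i|=j}F_{\mathbf i}\Big\|_G^2\le\prod_{l=1}^j\frac{C_2n}{m_l}.\tag{17}$$

Moreover, $\mathbb E[F\mid t_{\mathfrak u}]$ is the sum of those $F_{\mathbf i}$ whose entries all lie in $\mathfrak u$.

Let $|\mathfrak u|\le k$ and $i\in\mathfrak u$, and evaluate this last sum at $t_i$. A sequence containing $i$ before its last position contributes zero. A sequence not containing $i$ cancels against its extension by $i$. Thus $\mathbb E[F\mid t_{\mathfrak u}]$ vanishes at all $t_i$, $i\in\mathfrak u$.

Apply Lemma 1 to the functions $b_j\chi_\nu$, $\nu\in J_j$, $0\le j\le k$, where $b_j=2^{-j-1}\sqrt{g_j/m_j}$. By (4),

$$\mathbb E\,BF=\sum_{|\mathfrak u|\le k}\mathbb E\big[B_{\mathfrak u}(t_{\mathfrak u})\,\mathbb E[F\mid t_{\mathfrak u}]\big]=0 .$$

Hence $\mathbb E\langle F-BF,\chi_\mu\rangle_G=1$. Expand $F$ in the functions $\chi_\nu$. The Cauchy–Schwarz inequality and (17) give

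$$1\le\Big(\sum_{j=0}^kb_j^{-2}\prod_{l=1}^j\frac{C_2n}{m_l}\Big)\Big(\sum_{j=0}^k\sum_{\nu\in J_j}b_j^2\,\mathbb E\langle\chi_\nu-B\chi_\nu,\chi_\mu\rangle_G^2\Big).\tag{18}$$

The first factor equals $m_0\Sigma$. Summing over $\mu\in J_0$ and using Lemma 1, we get $m_0\le m_0\Sigma\,\pi^2e(A)^2$. □

**Theorem 3.** *Let $\gamma_\nu\ge\nu^{-2p}$ for $\nu\le d$. If $n,k\ge1$ and $d\ge C_p4^kn$, then every algorithm $A$ of order $k$ with $n$ uniform points satisfies*

$$e(A)\ge c_p\,n^{-p_k}.$$

*Suppose that $\gamma_\nu=\nu^{-2p}$, that $\gamma_{\mathfrak v}=0$ for $|\mathfrak v|\ge2$, and that $\alpha>2p$. Then this bound is attained up to a factor depending only on $p$ and $\alpha$.*

*Proof.* Use the numbers $y_j$ with $R=1$, so that $1\le ny_j\le n$. Let $T=\max(24,8\cdot16^pC_2)$ and

$$m_j=\lceil T(j+1)ny_j\rceil,\qquad J_j=\{2^j(2i-1):1\le i\le m_j\},\qquad g_j=(2^{j+1}m_j)^{-2p}.$$

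The sets $J_j$ are disjoint. Their elements are at most $2^{j+1}m_j\le4^{j+1}Tny_j\le d$. By (7),

$$\Sigma\le4\,(4Tny_0)^{2p}\sum_{j=0}^k\Big(\frac{4\cdot16^pC_2}T\Big)^j\le C_p\,n^{2p_k}.\tag{19}$$

Proposition 2 now gives the lower bound.

For the special weights, the non-zero numbers $\lambda_j$ are $1$ and the numbers $\nu^{-2p}h^{-\alpha}$, each taken twice. At most $1+2\zeta(\alpha/(2p))\,z$ of them are at least $z^{-2p}$. Thus $\sqrt{\lambda_j}=O(j^{-p})$ uniformly in $d$. The singular functions are bounded by $\sqrt2$, so Theorem 1 and Remark 1 apply. □

*Remark 2.* Take the sets $J_j$ above with $p=1/2$. Use the product weights $\gamma_{\mathfrak v}=\prod_{\nu\in\mathfrak v}\gamma_\nu$ with $\gamma_\nu=g_j$ on $J_j$ and $\gamma_\nu=0$ elsewhere. Then $\sum_\nu\gamma_\nu\le1$, so $K_d(x,x)\le\exp(2\zeta(\alpha))$, and (19) still holds. Hence, for algorithms of order $k$ that sample from $\rho$, the exponent $1/2-2^{-k-1}$ of [19, Theorem 3] cannot be improved in an estimate whose constant depends only on $k$ and $\sup_xK(x,x)$.

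## 5. MULTIVARIATE INTEGRATION

We now approximate $I(f)=\int_{[0,1]^d}f(x)\,dx$. The order and the error of a quadrature $Q$ are defined as in Section 2.2, with $\mathbb R$ in place of $G$. Lemma 1 holds with the same proof, with $I(\phi_\nu)-B\phi_\nu$ in its conclusion.

Let $A$ be the algorithm of order $k$ from Theorem 1 and Remark 1. As in [19, Section 4], take $n$ further uniform points and put

$$Q(f)=I(Af)+\frac1n\sum_{i=1}^n(f-Af)(\tau_i).$$

This quadrature has order $k+1$ and error at most $e(A)/\sqrt n$. The next theorem shows that this is optimal for its order.

**Theorem 4.** *Let $\gamma_\nu\ge\nu^{-2p}$ for $\nu\le d$. If $n,k\ge1$ and $d\ge C_p4^kn$, then every quadrature $Q$ of order $k+1$ with $n$ uniform points satisfies*

$$e(Q)\ge c_p\,n^{-1/2-p_k}.$$

*For the special weights of Theorem 3, this is attained up to a factor depending only on $p$ and $\alpha$.*

*Proof.* Repeat the construction of Proposition 2 with levels $0,\dots,k+1$. At level zero use only the constant function, with $F_\emptyset=1$ and $b_0=1/2$. At level $j+1$ use the set $J_j$ from the proof of Theorem 3, with $b_{j+1}=2^{-j-2}\sqrt{g_j/m_j}$.

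Then $I(F)=1$ and $\mathbb E\,BF=0$. The first factor in (18) becomes $4+4C_2n\Sigma$. Thus

$$1\le4(1+C_2n\Sigma)\,\pi^2e(Q)^2,$$

and (19) gives the lower bound. The upper bound follows from Theorem 3 and the quadrature above, with the points divided equally between its two parts. □

With the weights of Remark 2, the same proof shows that the exponent $1-2^{-k-1}$ for bounded kernels in [19, Proposition 3] is optimal for order $k+1$, in the sense of that remark.

## 6. TRACTABILITY

Let $n_k(\varepsilon,d)$ be the least number of uniform points with which an algorithm of order $k$ reaches the error $\varepsilon$ in $H_d$. The *exponent of strong tractability of order $k$* is the infimum of all $r$ such that $\sup_dn_k(\varepsilon,d)=O(\varepsilon^{-r})$. In the spaces below, the initial errors of approximation and integration both equal one.

**Theorem 5.** *Consider the product weights $\gamma_{\mathfrak v}=\prod_{\nu\in\mathfrak v}\nu^{-2p}$, where $0<2p\le\alpha$. For every $k\ge1$:*

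(i) *for approximation, the exponent of strong tractability of order $k$ is $1/p_k$;*

(ii) *for integration, the exponent of strong tractability of order $k+1$ is $1/(1/2+p_k)$.*

*Proof.* The lower bounds follow from Theorems 3 and 4 by taking $d$ large. For $0<s<p$,

$$j\,\lambda_j^{1/(2s)}\le\sum_i\lambda_i^{1/(2s)}\le\prod_{\nu=1}^\infty\Big(1+2\zeta\big(\alpha/(2s)\big)\,\nu^{-p/s}\Big)<\infty .$$

Hence $\sqrt{\lambda_j}=O(j^{-s})$ uniformly in $d$. Apply Theorem 1, Remark 1 and the quadrature of Section 5 with $s$ in place of $p$, and let $s$ tend to $p$. □

Without a restriction on the order, the exponent for approximation in these spaces is $1/p$ by [19, Proposition 4]. With uniform points, no fixed order attains it.
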